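# Binary Partitions with Nearly Minimum Impurity for Concave Impurity Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

To branch on a nominal attribute, a decision-tree inducer must divide its values into two groups of small impurity. Laber, Molinaro and Mello Pereira studied this problem for a class $\mathcal C$ of concave impurity measures that contains Gini and Entropy. They gave a polynomial-time $(3+\sqrt3)$-approximation, and a 2-approximation whose running time is exponential in the number of classes.

We reduce the ratio to $1+\epsilon$ for every measure in $\mathcal C$, in deterministic near-linear time and for any fixed number of groups. For two groups we also remove the curvature condition that defines $\mathcal C$. The measure generated by an arbitrary concave function $f$ admits a polynomial-time $(2^{1-\alpha}+\epsilon)$-approximation, where $\alpha=\liminf_{x\to0}xf'(x)/f(x)\in[0,1]$.

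When this lower limit is a limit, we show that $\alpha=1$ is also necessary for an approximation scheme, unless SAT has randomized subexponential algorithms. Finally, neither Gini nor Entropy admits a fully polynomial scheme unless $P=NP$.

## 1 Introduction

Decision trees are usually grown from the root, by repeatedly dividing the examples at a node according to one attribute. If the attribute is nominal and takes $n$ values, there are exponentially many ways of sending these values to two branches. The usual criterion for choosing among them is an impurity measure, which is small when each branch is dominated by few classes.

The most common measures assign to a class distribution $(p_1,\dots,p_k)$ the number $\sum_i f(p_i)$, for a concave function $f$. Gini and Entropy are generated by
$$f_{Gini}(x)=x(1-x)\qquad\text{and}\qquad f_{Entr}(x)=x\log(1/x).$$
The Tsallis entropies have also been proposed as splitting criteria [20]. For an index $0<q<1$ they are generated by $x^q-x$.

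With two classes, an optimal split is found by sorting [5]. With many classes the problem is NP-hard, and the first constant approximations are due to Laber, Molinaro and Mello Pereira [15]. Their analysis needs a condition on $f$ beyond concavity. We ask how close to the optimum one can get under that condition, and what remains possible without it.

### 1.1 Problem Description

The input is a collection $V$ of $n$ non-null vectors in $\mathbb Z_{\ge0}^k$, one for each attribute value. Coordinate $i$ of a vector is the number of examples of class $i$ with that value. For $S\subseteq V$ let
$$u_i(S)=\sum_{\mathbf v\in S}v_i,\qquad \|S\|=\sum_{i=1}^ku_i(S),\qquad p_i(S)=\frac{u_i(S)}{\|S\|}.$$
We call $p_i(S)$ the *frequency* of class $i$ in $S$, and write $N=\|V\|$ for the number of examples.

Let $f:[0,1]\to\mathbb R$ be concave and not identically zero, with $f(0)=f(1)=0$. The *concave impurity measure* generated by $f$ is
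$$I(S)=\|S\|\sum_{i=1}^kf(p_i(S)),\qquad I(\emptyset)=0.$$
The problem $\ell$-*PMWIP* [15] asks for a partition $(V_1,\dots,V_\ell)$ of $V$ that minimizes $\sum_jI(V_j)$. Our main interest is $\ell=2$.

The class $\mathcal C$ of [15] consists of the measures for which $f$ is strictly concave and
$$f(p)\le\frac pq\,f(q)+q\,f\!\left(\frac pq\right)\qquad\text{for all }0<p\le q\le1.\tag{P3}$$

### 1.2 Our Results

For 2-*PMWIP* and $I\in\mathcal C$, the algorithms of [15] achieve ratio $3+\sqrt3$ in $O(nk+n\log n)$ time, and ratio 2 in time proportional to $2^k$. We improve the ratio and enlarge the class of measures.

In Section 3 we show that concavity alone suffices. One algorithm, which only evaluates $f$, is a $(2+\epsilon)$-approximation for every concave impurity measure, in time polynomial in $n$, $k$, $\log N$ and $1/\epsilon$ (Theorem 3.2). A refinement has a ratio governed by
$$\alpha(f)=\liminf_{x\to0^+}\frac{xf'(x)}{f(x)}\in[0,1],$$
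where $f'$ is the right derivative. For every fixed $f$ and $\epsilon$, it is a polynomial-time $(2^{1-\alpha(f)}+\epsilon)$-approximation (Theorem 3.3). For example, the Tsallis measure of index $1/2$ lies outside $\mathcal C$, and we approximate it within $\sqrt2+\epsilon$. The function $x(\ln^2x-2\ln x)$, given in [15] as an example that violates (P3), has $\alpha=1$ and so admits a polynomial-time approximation scheme (PTAS).

In Section 4 we prove that every measure in $\mathcal C$ has $\alpha=1$, and give a faster scheme for this class. For every fixed $\ell$, it is a deterministic $(1+\epsilon)$-approximation for $\ell$-*PMWIP* with running time
$$O(nk\log N+C\,n\log^{\ell+1}N),$$
where $C$ depends only on $f$, $\epsilon$ and $\ell$ (Theorem 4.2).

Section 5 gives two limits on further improvement. The main open question of [15] is whether 2-*PMWIP* has an FPTAS. Unless $P=NP$, it has none for either Gini or Entropy (Theorem 5.1). Moreover, if $xf'(x)/f(x)$ converges to a value smaller than 1, there is no PTAS unless SAT has randomized subexponential algorithms (Theorem 5.3). Under this assumption, among the measures for which the limit exists, our algorithms give a PTAS for exactly those that have one.

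### 1.3 Related Work

Optimal partitions for concave measures can be described by hyperplanes [6, 7, 10]. This gives exact algorithms whose running time is exponential in $k$. The idea behind those results, bounding the impurity by a tangent linear function, is used throughout this paper.

The closest work is [15]. Besides the bounds for $\mathcal C$, it gives ratio 2 for Gini, ratio 3 for Entropy, and ratio 2 for Entropy in pseudo-polynomial time. For arbitrary $\ell$, Cicalese and Laber obtain ratio 3 for Gini and $O(\log^2\min\{k,\ell\})$ for Entropy [8], and prove that the Entropy problem is APX-hard [9]. Singling out the most frequent classes, and bounding the impurity from below by the number of misclassified examples, both appear in [8]. Nguyen, Le and Nguyen [18] treat general concave measures, with a ratio that depends on the instance.

Approximation schemes are known in special cases. Laber and Murtinho [16] reduce Gini minimization to $k$-means and derive a randomized PTAS for fixed $\ell$, so the existence of a scheme for Gini is not new. They also prove NP-hardness for Gini when $\ell$ is part of the input, and the related 2-means problem is NP-hard [2]. The scheme of Ackermann, Blömer and Sohler [1] for Kullback–Leibler clustering applies to Entropy when all frequencies are bounded away from zero. We know of no earlier polynomial-time ratio below $3+\sqrt3$ for the whole class $\mathcal C$, and of no earlier constant ratio for all concave measures.

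Section 3 uses parametric submodular minimization, which was applied to size constraints by Nagano, Kawahara and Aihara [17]. Comparing the optimum with a mixture of two Lagrangian solutions is a familiar device, as in the work of Jain and Vazirani [13]. Theorem 5.3 rests on Khot's quasi-random PCP [14]. As in the cut reductions of [3, 14], its graph has vertices for proof positions and for tests.

## 2 Preliminaries

We write $u_i=u_i(V)$ and order the classes so that $u_1\ge\dots\ge u_k\ge1$. The minimum impurity is denoted by $\mathsf{opt}$. Logarithms are binary, $\ell\ge2$, and $0<\epsilon\le1$.

We allow empty groups. By concavity, splitting a group never increases the impurity. Hence, for $n\ge\ell$, empty groups can be eliminated at no cost.

Running times count arithmetic operations and evaluations of $f$. The functions we construct need only be correct within a factor $1+O(\epsilon)$, so concave rational overestimates can replace them when $f$ is evaluated with finite precision.

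### 2.1 Concave Functions

**Lemma 2.1.** *Let $\varphi$ be concave on an interval starting at 0, with $\varphi(0)=0$. Then $\varphi(x)/x$ is non-increasing. Suppose further that $\varphi$ is defined and non-negative on $[0,\infty)$, and that $\varphi(x)/x^\beta$ is non-decreasing for some $\beta\in[0,1]$. Then, for all $z\ge0$ and $a,b>0$,*
$$a\,\varphi(z/a)\le\max\{1,a/b\}^{1-\beta}\;b\,\varphi(z/b).\tag{2.1}$$

*Proof.* For $0<x\le y$, concavity gives $\varphi(x)\ge(x/y)\varphi(y)$. This proves the first claim, and (2.1) for $a\le b$. For $a>b$, the further hypothesis gives $\varphi(z/a)\le(b/a)^\beta\varphi(z/b)$. ∎

Scaling $f$ does not affect approximation ratios, so we assume $f(1/2)=1/2$. We write
$$g(x)=f(x)/x.$$
Lemma 2.1, applied to $f(x)$ and to $f(1-x)$, shows that $g$ is non-increasing and $f(x)/(1-x)$ is non-decreasing. Comparing with $x=1/2$ gives
$$0\le f\le1\ \text{ on }[0,1],\qquad f(x)\ge x\ \text{ on }[0,1/2].\tag{2.2}$$
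Concavity also gives $-f(x)/(1-x)\le f'(x)\le f(x)/x$, so that $\alpha(f)\in[0,1]$.

**Lemma 2.2.** *One can construct a continuous, concave, piecewise linear function $\bar f$ on $[0,1]$, with $O(\epsilon^{-1}\log N)$ pieces, such that $0\le\bar f\le(1+\epsilon)f$ everywhere and $\bar f\ge f$ at every frequency $p_i(S)$.*

*Proof.* Interpolate $f$ linearly at $0$, at $1$, and at the points
$$z_j=\frac{(1+\epsilon)^j}{1+(1+\epsilon)^j},\qquad |j|\le\lceil\log_{1+\epsilon}N\rceil.$$
Let $\bar f$ be $1+\epsilon$ times the interpolant. Only the last property needs a proof.

A frequency $y\notin\{0,1\}$ lies in $[1/N,1-1/N]$, hence in some $[z_j,z_{j+1}]$. Both $z_{j+1}/z_j$ and $(1-z_j)/(1-z_{j+1})$ are at most $1+\epsilon$. The monotonicity of $f(x)/x$ and of $f(x)/(1-x)$ then gives
$$f(y)\le(1+\epsilon)\min\{f(z_j),f(z_{j+1})\}\le\bar f(y).\qquad∎$$

### 2.2 Heavy and Light Classes

In any group, every class except a largest one has frequency at most $1/2$. By (2.2), $I(S)\ge\|S\|-\max_iu_i(S)$. Choosing one largest class in each group selects at most $\ell$ classes, so
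$$\mathsf{opt}\ge\sum_{i>\ell}u_i.\tag{2.3}$$

The case $\mathsf{opt}=0$ occurs exactly when $k\le\ell$ and every vector has a single non-zero coordinate. We exclude this trivial case. Then $1\le\mathsf{opt}\le kN$. Hence the set $\mathcal U$ of powers of two in $[1,2kN]$, which has $O(\log N)$ elements, contains a number $U$ with $\mathsf{opt}\le U\le2\,\mathsf{opt}$.

Given a parameter $\delta\in(0,1/2]$, let
$$h=\ell+\left\lceil\frac{g(\delta)}{\epsilon\delta}\right\rceil.$$
The classes $i\le h$ are *heavy* and the others are *light*. We write $I=I_{heavy}+I_{light}$ for the corresponding parts of the sum that defines $I$. Note that $h$ does not depend on the instance.

A light class can be frequent only in a group of negligible size.

**Lemma 2.3.** *If $p_i(S)>\delta$ for some light class $i$, then $g(\delta)\|S\|\le\epsilon\,\mathsf{opt}$.*

*Proof.* By (2.3), $\mathsf{opt}\ge(h-\ell)u_i$. Therefore $\|S\|<u_i/\delta\le\epsilon\,\mathsf{opt}/g(\delta)$. ∎

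Call a set function $D$ *additive* if $D(S)=\sum_{\mathbf v\in S}D(\{\mathbf v\})$. A bounded number of additive functions describes the contribution of the heavy classes.

**Lemma 2.4.** *Let $m=\lceil4h/\epsilon\rceil$. Given $U,w>0$, one can construct a family $\mathcal D(U,w)$ of at most $(2m)^h$ additive functions such that:*

1. *every $D\in\mathcal D(U,w)$ satisfies $D(S)\ge I_{heavy}(S)$ for all $S\subseteq V$;*
2. *if $w/2\le\|S\|\le w$ and $I(S)\le U$, then some $D\in\mathcal D(U,w)$ satisfies $D(S)\le(1+\epsilon)I_{heavy}(S)+\epsilon U$.*

*Proof.* Let $\tau=\epsilon U/(hw)$. For each level $t\in\{\tau,2\tau,\dots,m\tau\}$ we select at most two lines. If $t\ge\max\bar f$, we select the constant line $t$. Otherwise $\bar f$ takes the value $t$ at exactly two points $x^-<x^+$, and for each of them we select the line of a piece of $\bar f$ containing it. The first of these lines is increasing and the second is decreasing.

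Every selected line is at least $\bar f$ on $[0,1]$. Moreover, if $\bar f(y)\le t$, then a line selected for level $t$ has value at most $t$ at $y$. Indeed, in the non-constant case we have $y\le x^-$ or $y\ge x^+$. Thus every $y$ with $\bar f(y)\le m\tau$ has a selected line $\psi$ with $\psi(y)\le\bar f(y)+\tau$.

For each way of choosing a selected line $\psi_i(y)=s_iy+t_i$ for every heavy class $i$, put in the family the function
$$D(S)=\sum_{i\text{ heavy}}\big(s_iu_i(S)+t_i\|S\|\big)=\|S\|\sum_{i\text{ heavy}}\psi_i(p_i(S)).$$
Item 1 follows from Lemma 2.2. For $S$ as in item 2,
$$\bar f(p_i(S))\le2I(S)/\|S\|\le4U/w\le m\tau.$$
Hence some choice of lines gives $D(S)\le(1+\epsilon)I_{heavy}(S)+h\tau\|S\|$, and $h\tau\|S\|\le\epsilon U$. ∎

### 2.3 Submodular Functions

A set function $\Phi$ is *submodular* if $\Phi(S\cap T)+\Phi(S\cup T)\le\Phi(S)+\Phi(T)$ for all $S,T$. Additive functions are submodular, and so is $\varphi(u_i(S))$ for concave $\varphi$. The property is preserved by sums and by the substitution $S\mapsto V\setminus S$. A submodular function can be minimized in strongly polynomial time [19]. We use the following standard consequence (see [11, 17]).

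**Lemma 2.5.** *Let $\Phi$ be submodular. The lower convex hull of the points $(\|S\|,\Phi(S))$, $S\subseteq V$, has at most $n+1$ vertices. A set realizing each of them can be found with a total of $O(n)$ submodular minimizations.*

*Proof.* Let $\Phi_\mu(S)=\Phi(S)-\mu\|S\|$. Suppose that $S$ minimizes $\Phi_\mu$ and $T$ minimizes $\Phi_\nu$, with $\mu<\nu$. By submodularity,
$$\Phi_\mu(S\cap T)+\Phi_\nu(S\cup T)\le\Phi_\mu(S)+\Phi_\nu(T)-(\nu-\mu)\|S\setminus T\|,$$
which forces $S\subseteq T$. The vertices therefore correspond to a chain of sets.

They are found by the chord method of [11]. Start with $\emptyset$ and $V$. For two consecutive known points, minimize $\Phi_\mu$ with $\mu$ equal to the slope of their chord. Insert the minimizer if it lies strictly below the chord; otherwise the chord is part of the hull. Apart from vertices, at most one point is inserted on each edge of the hull. ∎

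## 3 Approximations for Every Concave Impurity Measure

In this section $\ell=2$ and $n\ge2$. We fix an optimal partition $(L^*,R^*)$ with both sides non-empty. We analyze a general procedure first, and then obtain two algorithms from it.

### 3.1 Analysis of a general submodular procedure

The contribution of class $i$ to $I(S)$ is $\|S\|f(u_i(S)/\|S\|)$. If $\|S\|$ is replaced by a fixed guess $w$, this becomes a concave function of $u_i(S)$. The next definition records how much is lost when the guess is too small.

For $\theta\in[0,1]$, a *$\theta$-surrogate of size $w$* is a non-negative submodular function $A$ such that
$$I(S)\le\max\{1,\|S\|/w\}^\theta A(S)\qquad\text{for every }S\subseteq V.$$

**Algorithm 1** `Hull`($A$, $B$: surrogates)

1. Let $\Phi(S)=A(S)+B(V\setminus S)$.
2. Find a set $S$ for each vertex of the lower hull in Lemma 2.5.
3. Among the resulting partitions $(S,V\setminus S)$, return one of smallest impurity.

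The procedure imposes no size constraint. Nevertheless, it loses only a constant factor.

**Theorem 3.1.** *Let $A$ and $B$ be $\theta$-surrogates of sizes $a\ge\|L^*\|$ and $b\ge\|R^*\|$. Then `Hull`$(A,B)$ returns a partition of impurity at most $2^\theta\big(A(L^*)+B(R^*)\big)$.*

*Proof.* Let $Z$ be the impurity returned. The point $(\|L^*\|,\Phi(L^*))$ lies on or above an edge of the hull. Hence there is a random set $S$, supported on two of the sets examined, with
$$\mathbb E\|S\|=\|L^*\|\qquad\text{and}\qquad\mathbb E\,\Phi(S)\le\Phi(L^*).$$
Define
$$X=\frac{\|S\|}{\|L^*\|}+\frac{\|V\setminus S\|}{\|R^*\|}.$$
Then $\mathbb EX=2$, and $X$ is at least each of $1$, $\|S\|/a$ and $\|V\setminus S\|/b$. By the definition of surrogates, every outcome satisfies
$$Z\le I(S)+I(V\setminus S)\le X^\theta\,\Phi(S).$$
Since $x^{-\theta}$ is convex, Jensen's inequality gives
$$\Phi(L^*)\ge\mathbb E\,\Phi(S)\ge Z\,\mathbb E[X^{-\theta}]\ge2^{-\theta}Z.\qquad∎$$

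Each of our two algorithms builds a family of surrogates, runs `Hull` on every ordered pair, and keeps the best partition. The sizes come from the set $\mathcal W$ of powers of $1+\epsilon$ in $[1,2N]$. Every non-empty $S$ has a $w\in\mathcal W$ with
$$\|S\|\le w\le(1+\epsilon)\|S\|.\tag{3.1}$$

### 3.2 A $(2+\epsilon)$-approximation

Inequality (2.1) cannot be applied to $f$, which is not monotone. We obtain a monotone function by subtracting the slope at the largest frequency.

**Theorem 3.2.** *There is a deterministic algorithm that, for every concave impurity measure, is a $(2+\epsilon)$-approximation for 2-PMWIP. Its running time is bounded by a polynomial in $n$, $k$, $\log N$ and $1/\epsilon$ that does not depend on $f$.*

*Proof.* Consider a piece of $\bar f$, say $\bar f(y)=sy+t$ on $[z,z']$. This line is at least $\bar f$ on $[0,1]$, so $s+t\ge\bar f(1)=0$. Define
$$\varphi(y)=\begin{cases}\bar f(y)-sy,&0\le y\le z',\\ t,&y>z'.\end{cases}$$
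The concave function $\bar f(y)-sy$ attains its maximum $t$ on $[z,z']$. Hence $\varphi$ is concave and non-decreasing on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi\le t$. Also, $\bar f(y)\le sy+\varphi(y)$ on $[0,1]$.

It follows that, for every probability vector $(p_1,\dots,p_k)$ and every class $j$,
$$\sum_i\bar f(p_i)\le s+\sum_i\varphi(p_i)\le s+t+\sum_{i\ne j}\varphi(p_i).\tag{3.2}$$
Both inequalities are equalities when $p_j=\max_ip_i$ and $p_j\in[z,z']$.

For each piece, each class $j$ and each $w\in\mathcal W$, put in the family the function
$$A(S)=(s+t)\|S\|+\sum_{i\ne j}w\,\varphi\big(u_i(S)/w\big).$$
It is non-negative and submodular. By Lemma 2.2, (3.2), and (2.1) with $\beta=0$, it is a 1-surrogate of size $w$. The family has $O(k\epsilon^{-2}\log^2N)$ members.

Now let $S$ be $L^*$ or $R^*$. Choose a largest class $j$ of $S$, a piece containing $p_j(S)$, and $w$ as in (3.1). Using (2.1) with $a=w$ and $b=\|S\|$, and then equality in (3.2), we get
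$$A(S)\le(1+\epsilon)\|S\|\sum_i\bar f(p_i(S))\le(1+\epsilon)^2I(S).$$
By Theorem 3.1 the ratio is at most $2(1+\epsilon)^2$. Rescaling $\epsilon$ completes the proof. ∎

If $\bar f$ is instead the interpolant of $f$ at all fractions with denominator at most $N$, and $w$ ranges over $1,\dots,N$, the same proof gives ratio 2 in time polynomial in $N$.

### 3.3 A $(2^{1-\alpha}+\epsilon)$-approximation

By Lemma 2.4, the heavy classes can be treated almost exactly. The remaining loss depends only on the behavior of $f$ near zero.

**Theorem 3.3.** *For every concave impurity measure and every $\epsilon>0$, 2-PMWIP has a deterministic $(2^{1-\alpha(f)}+\epsilon)$-approximation. Its running time is $C(f,\epsilon)$ times a fixed polynomial in $n$, $k$ and $\log N$.*

*Proof.* Theorem 3.2 covers $\alpha(f)=0$. Otherwise fix $0<\beta<\alpha(f)$, and choose $\delta\in(0,1/2]$ such that $xf'(x)\ge\beta f(x)$ on $(0,\delta]$. Define
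$$\varphi(x)=\begin{cases}f(x),&0\le x\le\delta,\\ f(\delta)+f'(\delta)(x-\delta),&x>\delta.\end{cases}$$
This function is concave and non-negative on $[0,\infty)$, and $\varphi\ge f$ on $[0,1]$. For $x>\delta$ we have
$$x\varphi'(x)=\delta f'(\delta)+(x-\delta)f'(\delta)\ge\beta\varphi(x),$$
because $f'(\delta)>0$ and $\beta<1$. Thus $x\varphi'(x)\ge\beta\varphi(x)$ for all $x>0$, and $\varphi(x)/x^\beta$ is non-decreasing.

For each $U\in\mathcal U$, $w\in\mathcal W$ and $D\in\mathcal D(U,w)$, put in the family the function
$$A(S)=D(S)+\sum_{i\text{ light}}w\,\varphi\big(u_i(S)/w\big).$$
By item 1 of Lemma 2.4 and (2.1), it is a $(1-\beta)$-surrogate of size $w$. The family has $O((2m)^h\epsilon^{-1}\log^2N)$ members.

Let $S$ be $L^*$ or $R^*$. Choose $U\in[\mathsf{opt},2\,\mathsf{opt}]$, $w$ as in (3.1), and $D$ as in item 2 of Lemma 2.4. A light class with $p_i(S)\le\delta$ has $\varphi(p_i(S))=f(p_i(S))$. Any other light class has $\|S\|\varphi(p_i(S))\le g(\delta)u_i(S)$, by Lemma 2.1. By Lemma 2.3, these latter terms add up to at most $\epsilon\,\mathsf{opt}$. Using (2.1) with $a=w$ and $b=\|S\|$, we obtain
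$$A(S)\le(1+\epsilon)I_{heavy}(S)+\epsilon U+(1+\epsilon)\big(I_{light}(S)+\epsilon\,\mathsf{opt}\big)\le(1+\epsilon)I(S)+4\epsilon\,\mathsf{opt}.$$
By Theorem 3.1 the ratio is at most $2^{1-\beta}(1+9\epsilon)$. It remains to take $\beta$ close to $\alpha(f)$ and to rescale $\epsilon$. ∎

## 4 A Near-Linear Time Scheme for Impurity Measures in $\mathcal C$

Under (P3), the light classes can also be described by an additive function. Submodular minimization is then unnecessary, and any fixed number of groups can be handled.

### 4.1 A consequence of property (P3)

**Lemma 4.1.** *Suppose that $f$ satisfies (P3). For every $\epsilon>0$ there is $\delta\in(0,1/2]$ such that*
$$f(y)\le y\,g(x)+\epsilon\,g(\delta)\,x\qquad\text{for all }y\in[0,1]\text{ and }x\in(0,\delta].\tag{4.1}$$
*In particular, $\alpha(f)=1$.*

*Proof.* The inequality is clear for $y=0$. It holds for $y\ge x$ because $g$ is non-increasing. So let $0<y<x$.

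If $g$ is unbounded, choose $\delta$ with $g(\delta)\ge1/\epsilon$. Then (P3) and (2.2) give
$$f(y)\le y\,g(x)+x\,f(y/x)\le y\,g(x)+x\le y\,g(x)+\epsilon\,g(\delta)\,x.$$
If $g$ is bounded, choose $\delta$ with $\sup g\le(1+\epsilon)g(\delta)$. Then
$$f(y)\le y\,g(\delta)+\epsilon\,g(\delta)\,y\le y\,g(x)+\epsilon\,g(\delta)\,x.$$

For the last claim, take $x=2y\le\delta$ in (4.1). Since $g(\delta)\le g(x)$, we get $f(y)\le(\frac12+\epsilon)f(2y)$. By concavity,
$$yf'(y)\ge f(2y)-f(y)\ge\frac{1-2\epsilon}{1+2\epsilon}\,f(y).$$
As $\epsilon$ is arbitrary, $\alpha(f)=1$. ∎

### 4.2 The `LinearCover` procedure

Assume $\epsilon\le1/\ell$ and take $\delta$ from Lemma 4.1. For $w>0$ define
$$x_i(w)=\min\{\delta,\,2u_i/w\},\qquad E_w(S)=\sum_{i\text{ light}}\Big(u_i(S)\,g(x_i(w))+\epsilon\,g(\delta)\,x_i(w)\,\|S\|\Big).$$
The function $E_w$ is additive, and (4.1) shows that $E_w(S)\ge I_{light}(S)$ for every $S$. Its coefficients depend on the instance only through the class totals. Thus nothing has to be guessed about how the light classes are divided among the groups.

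**Algorithm 2** `LinearCover`($V$, $\ell$, $\epsilon$)

1. For each $U\in\mathcal U$, let $\mathcal A_U$ consist of all functions $D+E_w$, where $w$ is a power of two in $[1,2N]$ and $D\in\mathcal D(U,w)$.
2. Over all $U\in\mathcal U$ and all $(A_1,\dots,A_\ell)\in\mathcal A_U^{\,\ell}$, find a tuple that minimizes $\sum_{\mathbf v\in V}\min_jA_j(\{\mathbf v\})$.
3. For this tuple, place each $\mathbf v$ in a group $j$ that minimizes $A_j(\{\mathbf v\})$.

**Theorem 4.2.** *For every impurity measure in $\mathcal C$, every $\ell\ge2$ and every $\epsilon>0$, $\ell$-PMWIP has a deterministic $(1+\epsilon)$-approximation with running time $O(nk\log N+C(f,\epsilon,\ell)\,n\log^{\ell+1}N)$.*

*Proof.* Every function in $\mathcal A_U$ is additive and at least $I$. Hence the impurity returned is at most the minimum found in Step 2. Let $(V_1^*,\dots,V_\ell^*)$ be an optimal partition. That minimum is at most $\sum_jA_j(V_j^*)$ for every tuple considered, so it suffices to exhibit one good tuple. Empty groups contribute zero and are omitted below.

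Take $U\in[\mathsf{opt},2\,\mathsf{opt}]$. For each $j$, take a power of two $w_j$ with $w_j/2\le\|V_j^*\|\le w_j$. Take $D_j$ from item 2 of Lemma 2.4, and let $A_j=D_j+E_{w_j}$.

Since $p_i(V_j^*)\le2u_i/w_j$, we have $x_i(w_j)\ge\min\{\delta,p_i(V_j^*)\}$. So $g(x_i(w_j))\le g(p_i(V_j^*))$ when $0<p_i(V_j^*)\le\delta$, and $g(x_i(w_j))=g(\delta)$ when $p_i(V_j^*)>\delta$. Lemma 2.3 then gives
$$\sum_{i\text{ light}}u_i(V_j^*)\,g(x_i(w_j))\le I_{light}(V_j^*)+\epsilon\,\mathsf{opt}.\tag{4.2}$$

Let $M=\sum_{i\text{ light}}u_i$. Adding (4.2) over $j$ and using $g(x_i(w_j))\ge g(\delta)$, we get
$$g(\delta)M\le(1+\ell\epsilon)\,\mathsf{opt}\le2\,\mathsf{opt}.$$
The remaining part of $E_{w_j}(V_j^*)$ therefore satisfies
$$\epsilon\,g(\delta)\,\|V_j^*\|\sum_{i\text{ light}}x_i(w_j)\le2\epsilon\,g(\delta)M\le4\epsilon\,\mathsf{opt}.\tag{4.3}$$
Lemma 2.4, (4.2) and (4.3) give $A_j(V_j^*)\le(1+\epsilon)I(V_j^*)+7\epsilon\,\mathsf{opt}$. Thus the ratio is at most $1+8\ell\epsilon$, and we run the procedure with $\epsilon/(8\ell)$ in place of $\epsilon$.

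Sorting the classes and computing all values $E_w(\{\mathbf v\})$ takes $O(nk\log N)$ time. Up to factors depending only on $f$, $\epsilon$ and $\ell$, the families $\mathcal D(U,w)$ are built in $O(\log^3N)$ time, there are $O(\log^{\ell+1}N)$ tuples, and each tuple is evaluated in $O(n)$ time. ∎

In Lemma 4.1 one may take $\delta=\epsilon/2$ for Gini and $\delta=2^{-1/\epsilon}$ for Entropy. For fixed $\ell$, the constant $C$ is then $2^{O(\epsilon^{-2}\log(2/\epsilon))}$ for Gini and $2^{2^{O(1/\epsilon)}}$ for Entropy.

## 5 Hardness of Approximation

Both reductions in this section encode graphs in the same way. Consider a multigraph with minimum degree at least 2, where a loop counts twice. Create one class for each edge and one vector for each vertex. The coordinate of a vertex $v$ for an edge $e$ is the number of ends of $e$ at $v$.

For a non-empty vertex set $S$, the number $W=\|S\|$ is the sum of its degrees. Let $c=c(S)$ be the number of edges leaving $S$. Then $c$ classes have one example in $S$, and $(W-c)/2$ classes have two. Hence
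$$I(S)=(W-c)\,g(2/W)+c\,g(1/W).\tag{5.1}$$

### 5.1 Gini and Entropy

**Theorem 5.1.** *For both Gini and Entropy, 2-PMWIP is strongly NP-hard, and it has no FPTAS unless $P=NP$.*

*Proof.* Take a simple graph with $n\ge2$ vertices and cut function $c_0$. Double every edge, and add loops until every degree is $2n^3$. The resulting instance has $k=n^4$, $N=2n^4$ and $c=2c_0$.

For Entropy, assume that $n$ is even. Here $g(x)=\log(1/x)$, and (5.1) becomes $I(S)=W\log(W/2)+c$. With $H$ denoting binary entropy, the partition $(S,V\setminus S)$ has impurity
$$N\log(N/2)-N\,H(|S|/n)+4c_0(S).$$
We have $1-H(x)\ge2(x-\frac12)^2$. So if $|S|\ne n/2$, the middle term exceeds its minimum by at least $4n^2$, while the last term always lies in $[0,n^2]$. The optimal partitions are therefore the minimum bisections, and every other partition costs at least 1 more. Minimum Bisection is NP-hard [12].

For Gini, our normalization gives $g(x)=2(1-x)$, and (5.1) becomes $I(S)=2W-4+2c/W$. A partition with two non-empty sides has impurity
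$$2N-8+\frac2{n^2}\cdot\frac{c_0(S)}{|S|(n-|S|)},$$
whereas $I(V)=2N-4$. The optimal partitions are therefore the uniform sparsest cuts, and every other partition costs at least $n^{-6}$ more. Finding a uniform sparsest cut is NP-hard in unweighted graphs [4].

In both cases all entries are polynomially bounded and $\mathsf{opt}\le kN=2n^8$. A $(1+\epsilon)$-approximation with $\epsilon=n^{-14}/4$ would return an optimal partition. ∎

### 5.2 Measures with $\alpha<1$

We use the following consequence of Khot's quasi-random PCP. The elements of $\Pi$ are the proof positions, and the list contains the query tuples of the verifier.

**Theorem 5.2 (Khot [14]; see also [3]).** *For every $\xi>0$ there are constants $d\ge4$ and $\rho,\Delta>0$, and a randomized algorithm with the following properties. Given a SAT formula of size $s$, it runs in time $2^{O(s^\xi)}$. It outputs a set $\Pi$ of even size and a list of $d$-tuples over $\Pi$, in which all elements occur equally often. Let $\pi(T)$ be the fraction of tuples with all entries in $T$. With probability at least $2/3$:*

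1. *if the formula is satisfiable, some $T\subseteq\Pi$ with $|T|=|\Pi|/2$ has $\pi(T)\ge\rho+\Delta$;*
2. *otherwise, every $T\subseteq\Pi$ with $|T|=|\Pi|/2$ has $\pi(T)\le\rho$.*

In [14] the two bounds are $(1-O(1/d))2^{1-d}$ and $2^{-d}+2^{-20d}$, for a large constant $d$.

**Theorem 5.3.** *Suppose that $xf'(x)/f(x)$ converges to $\alpha<1$ as $x\to0^+$. If 2-PMWIP has a PTAS for the measure generated by $f$, then SAT has a bounded-error randomized algorithm with running time $2^{O(s^\xi)}$ for every $\xi>0$.*

*Proof.* We first find the limiting form of (5.1), and then build the graph.

**The limiting objective.** Let $\theta=1-\alpha\in(0,1]$. We have
$$\ln\frac{f(tx)}{f(x)}=\int_x^{tx}\frac{yf'(y)}{f(y)}\,\frac{dy}{y}.$$
Hence $g(tx)/g(x)\to t^{-\theta}$ as $x\to0$, uniformly for $t$ in compact subsets of $(0,\infty)$.

Write $\lambda=\|S\|/N$ and $\kappa=c(S)/N$, so that $0\le\kappa\le\lambda$. By (5.1), as $N\to\infty$,
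$$\frac{I(S)}{N\,g(2/N)}=(\lambda-\kappa)\lambda^\theta+\kappa(2\lambda)^\theta+o(1).$$
The error is uniform over all graphs and sets. For $\lambda$ bounded away from zero, this is the uniform convergence above. For small $\lambda$ it holds because, when $\lambda\le1/2$, both the left side and the main term lie in $[0,\lambda]$.

Thus the impurity of $(S,V\setminus S)$, divided by $Ng(2/N)$, equals $\Psi(S)+o(1)$, where
$$\Psi(S)=P(\lambda)+\kappa\,Q(\lambda),$$
$$P(\lambda)=\lambda^{1+\theta}+(1-\lambda)^{1+\theta},\qquad Q(\lambda)=(2^\theta-1)\big(\lambda^\theta+(1-\lambda)^\theta\big).$$
Both $P$ and $Q$ are smooth near $1/2$, and $Q>0$. Since $P'(1/2)=0$ and $P''\ge2\theta$ on $(0,1)$,
$$P(\lambda)\ge P(1/2)+\theta(\lambda-1/2)^2.\tag{5.2}$$

**The graph.** Apply Theorem 5.2, and let $r$ be the length of the list. Let $K$ be a large integer constant, chosen below. The vertices are the elements of $\Pi$, a vertex $z_q$ for each tuple $q$, and one further vertex $z_0$. Join $z_q$ to each of the $d$ entries of $q$, and join it to $z_0$ by $d-2$ parallel edges. Each element of $\Pi$ occurs $dr/|\Pi|$ times in the list; give it $Kdr/|\Pi|$ loops. Then $N=rN_0$, where $N_0=2Kd+4d-4$.

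By symmetry we consider only sets $S$ with $z_0\notin S$. Let $T=S\cap\Pi$ and $\sigma=|T|/|\Pi|$. There are only $(2d-2)r$ edges other than loops, so
$$|\lambda-\sigma|\le2/K\qquad\text{and}\qquad\kappa\le1/K.\tag{5.3}$$

Suppose that a tuple $q$ has $j$ entries in $T$. The number of cut edges at $z_q$ is $j$ if $z_q\notin S$, and $2d-2-j$ otherwise. The smaller of these numbers is $j$ when $j<d$, and $j-2$ when $j=d$. The values $j$ add up to $dr\sigma$ over the list. Therefore
$$\kappa\ge\frac{d\sigma-2\pi(T)}{N_0},\tag{5.4}$$
with equality for a suitable placement of the vertices $z_q$.

**The gap.** Condition on the success of the algorithm in Theorem 5.2, and set
$$\Psi_0=P(1/2)+Q(1/2)\,\frac{d/2-2\rho}{N_0}.$$
Implicit constants below depend only on $d$ and $\theta$.

*Case 1: the formula is satisfiable.* Take $T$ from item 1 of Theorem 5.2, and attain equality in (5.4). By (5.3), $P(\lambda)=P(1/2)+O(K^{-2})$ and $\kappa Q(\lambda)=\kappa Q(1/2)+O(K^{-2})$. Hence
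$$\min_S\Psi(S)\le\Psi_0-\frac{2\Delta\,Q(1/2)}{N_0}+O(K^{-2}).$$

*Case 2: the formula is unsatisfiable.* Let $S$ minimize $\Psi$. Any set with $\sigma=1/2$ has value $P(1/2)+O(1/K)$. So (5.2) and (5.3) show that, for $S$, both $\lambda$ and $\sigma$ are $1/2+O(K^{-1/2})$.

Adding or removing elements until $|T|=|\Pi|/2$ changes $\pi(T)$ by at most $d\,|\sigma-1/2|$. Thus $\pi(T)\le\rho+O(K^{-1/2})$, and (5.4) gives $\kappa\ge(d/2-2\rho)/N_0-O(K^{-3/2})$. Since $\kappa\le1/K$, we also have $\kappa Q(\lambda)\ge\kappa Q(1/2)-O(K^{-3/2})$. Hence
$$\min_S\Psi(S)\ge\Psi_0-O(K^{-3/2}).$$

As $N_0=\Theta(K)$, a sufficiently large constant $K$ separates the two cases by a positive constant. Repeating the list a constant number of times preserves these bounds and makes the $o(1)$ error as small as we wish. Since $\Psi$ is bounded, a PTAS run with a sufficiently small constant $\epsilon$ returns a partition whose value of $\Psi$ distinguishes the cases. The total time is $2^{O(s^\xi)}$. ∎

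## 6 Final Remarks

We have shown that every measure in $\mathcal C$ admits a near-linear time approximation scheme, and that every concave impurity measure can be approximated within $2^{1-\alpha}+\epsilon$ for two groups. Under the assumption of Theorem 5.3, and when the defining limit exists, the condition $\alpha=1$ characterizes the measures with a PTAS.

Several questions remain. We do not know the optimal ratio when $\alpha<1$, or whether 2 is the best constant for all concave measures. Theorem 5.3 does not cover functions for which $xf'(x)/f(x)$ oscillates. The constants in Theorem 4.2 are large, especially for Entropy, and we have not evaluated the procedures experimentally. Finally, the method of Section 3 is specific to two groups, and it would be interesting to remove (P3) for $\ell\ge3$.
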